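\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\tr{\mathrm{tr}}
\def\MSE{\mathrm{MSE}}
\def\Samp{\mathrm{Sample}}
\def\X{\mathbf X}
\def\A{\mathbf A}
\def\M{\mathbf M}
\def\Q{\mathbf Q}
\def\W{\mathbf W}
\def\Pb{\mathbf P}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\w{\mathbf w}
\def\ab{\mathbf a}
\def\eb{\mathbf e}
\def\rb{\mathbf r}
\def\ub{\mathbf u}
\def\xib{\boldsymbol\xi}
\def\wbh{\widehat{\mathbf w}}
\def\wols{\mathbf w_{\mathrm{LS}}}
\def\del{\mathbf 1_{\mathrm{del}}}

\title{Minimax experimental design without volume sampling:\\
A short proof by residual correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

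\begin{document}
\maketitle

\begin{abstract}
Derezi\'nski, Clarkson, Mahoney and Warmuth showed that a randomized
experimental design can estimate the best linear predictor without bias
under arbitrary noise, from nearly as few responses as a classical
A-optimal design needs under white noise. Their proof combines the theory
of rescaled volume sampling with matrix concentration. We prove the same
theorem in about a page, with explicit constants, from Cramer's rule and
the formula for the variance of a sample mean. The design interpolates $d$
responses and then repeatedly corrects the fit by sampling its residual. A
separate argument in the appendix, also elementary, removes the logarithm
from the sample size and matches the classical white-noise bound to within
one response.
\end{abstract}

\section{Introduction}

Let $\X\in\R^{n\times d}$, $n\ge2$, be a matrix of rank $d$ whose rows
$\x_1^\top,\dots,\x_n^\top$ describe $n$ experiments, and let $\y\in\R^n$
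be the random vector of their responses. We assume nothing about $\y$
beyond a finite second moment. Writing
$\X^\dagger=(\X^\top\X)^{-1}\X^\top$, define the best linear predictor, the
noise, and the least squares estimator by
\[
\w^*=\X^\dagger\E[\y],\qquad \xib=\X\w^*-\y,\qquad \wols=\X^\dagger\y .
\]
Computing $\wols$ takes all $n$ responses, and we would like to do almost
as well with $k\ll n$ of them. A \emph{random experimental design}
$(S,\wbh)$ of size $k$ is a random set $S\subseteq[n]$ with $|S|\le k$
together with a random function $\wbh$ of the observed responses $\y_S$,
the pair being drawn independently of $\y$. Its mean squared error
$\MSE[\wbh]=\E\|\wbh(\y_S)-\w^*\|^2$ averages over the design and the
responses. The number of responses needed is governed by
\[
\phi=\tr\big((\X^\top\X)^{-1}\big)=\|\X^\dagger\|_F^2 .
\]

\begin{theorem}[\citealp{dcmw}]\label{t:main}
For every such $\X$ and every $\epsilon>0$, some random experimental design
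of size $k=O(d\log n+\phi/\epsilon)$ satisfies, for all random response
vectors $\y$,
\begin{equation}\label{eq:goal}
\E\big[\wbh(\y_S)\big]=\w^*\qquad\text{and}\qquad
\MSE[\wbh]-\MSE[\wols]\le\epsilon\cdot\E\|\xib\|^2 .
\end{equation}
\end{theorem}

The original proof analyzes weighted least squares on a rescaled volume
sample. It relies on expectation formulas for the pseudoinverse and the
inverse Gram matrix under that distribution, on its pairwise marginals, and
on its decomposition into a determinantal and an i.i.d.\ part. The error is
bounded separately on and off a subspace embedding event, whose probability
comes from a matrix Chernoff bound. A remaining bias term is handled by
comparison with a second volume sampling distribution.

\subsection{Experimental design by residual correction}

We prove Theorem~\ref{t:main} without any of these tools, with the explicit
size
\begin{equation}\label{eq:size}
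k=d+2d\,\lceil\log_2(nd)\rceil+\lceil3\phi/\epsilon\rceil .
\end{equation}
Since $\X$ is known, for any guess $\ub\in\R^n$ of the responses we can
compute the first term of
\[
\wols=\X^\dagger\ub+\X^\dagger(\y-\ub)
\]
exactly. The second term is a sum over the experiments, which we estimate
by importance sampling. The result is unbiased \emph{whatever the guess
was}, and with $m$ samples its variance is at most
$\frac\phi m\|\y-\ub\|^2$. So we only need a guess whose expected square
loss is within a constant factor of the best linear fit. The same
correction supplies one: with $2d$ samples it halves the error of a linear
guess, down to the level of the noise, and interpolating $d$ well-chosen
responses gives a start that is off by at most a factor of $nd$. No random
matrix is ever inverted, so there is no failure event to control.

The complete proof is in Sections~\ref{s:sampling} and~\ref{s:proof}. The
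companion bound of \citet{dcmw} on the prediction error
$\E\|\X(\wbh-\w^*)\|^2$ follows, as it does there, by applying
Theorem~\ref{t:main} to $\X(\X^\top\X)^{-1/2}$, for which $\phi=d$.

\subsection{Matching the classical sample size}

When the noise is centered, uncorrelated and of constant variance, a fixed
design of size $d+\phi/\epsilon$ achieves \eqref{eq:goal}
\citep{ab,dcmw}. \citet{dcmw} asked whether the dependence on $n$ can also
be avoided for arbitrary noise. As a supplement to the short proof, we show
that it can, even if the estimator has to be a weighted least squares
solution.

\begin{theorem}\label{t:sharp}
Theorem~\ref{t:main} holds with $k=d+\lceil\phi/\epsilon\rceil$ and
$\wbh=(\X^\top\W\X)^{-1}\X^\top\W\y$, where $\W$ is a random nonnegative
diagonal matrix with at most $k$ nonzero entries.
\end{theorem}

The proof, in Appendix~\ref{a:sharp}, uses a different design. The proof of
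Theorem~\ref{t:main} does not depend on it.

\section{Related work}

\paragraph{Unbiased estimators from volume sampling.}
Theorem~\ref{t:main} builds on the work of \citet{dw} and \citet{dwh18}.
For the prediction error, \citet{dwh22} reduced the sample size to
$O(d\log d+d/\epsilon)$, again by using volume sampling identities on the
complement of a high-probability event. A prediction error bound does not
give Theorem~\ref{t:main}: converting it replaces $\phi$ by
$d\,\|\X^\dagger\|^2$, which can be almost $d$ times larger.

\paragraph{Iterative correction and control variates.}
The individual steps of our short proof are known. Our contribution is to
show that together they yield Theorem~\ref{t:main}.
Lemma~\ref{l:sampling} is the basic estimate of randomized matrix
multiplication \citep{dkm}. The bound for a submatrix of maximal volume is
classical \citep[see][]{gtz}. The iteration in Step~2 and its error
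recursion are due to \citet{ww}, and were refined by
\citet[Lemma~1]{krieg}. Those papers approximate functions, starting from
zero and using a prior bound on the function. The last correction is a
control variate, as used for integration by \citet[Section~4]{krieg} and
for debiasing a least squares projection by \citet{gnt}. It samples by the
inverse scores that \citet{dcmw} introduced. The tail-averaged Kaczmarz
method of \citet{egw} has a similar outline, with a geometric burn-in
followed by averaging, and can be combined with preconditioning and a
volume-sampled start. The $1/k$ term in its error bound has a coefficient
of at least $d\,\|\X^\dagger\|^2$ in place of $\phi$.

\paragraph{Designs of linear size.}
\citet{cp} and \citet{cd} obtain a constant-factor bound on the expected
loss from $O(d)$ responses, without unbiasedness, by randomized barrier
methods. Using such an estimator as our guess $\ub$ would already give
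$k=O(d+\phi/\epsilon)$, at the price of importing its analysis. The design
behind Theorem~\ref{t:sharp} instead deletes rows one at a time, like the
greedy removal of \citet{ab} and the reverse iterative sampling of
\citet{dw}. It adds random increases of the weights, which let us choose
the deletion probabilities freely while keeping the estimator unbiased. We
are not aware of an earlier proof of Theorem~\ref{t:sharp}.

\section{Sampling the residual}\label{s:sampling}

All of the randomness in the design comes from one operation.

\begin{definition}
Let $\A$ be a nonzero matrix with columns $\ab_1,\dots,\ab_n$, and put
$q_i=\|\ab_i\|^2/\|\A\|_F^2$. We write $\widetilde\A\sim\Samp_m(\A)$ for
\[
\widetilde\A=\frac1m\sum_{j=1}^m\frac1{q_{\pi_j}}\,
\ab_{\pi_j}\eb_{\pi_j}^\top,
\qquad\text{where }\pi_1,\dots,\pi_m\text{ are i.i.d.\ from }q .
\]
\end{definition}

The product $\widetilde\A\z$ lies in the column span of $\A$ and involves
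only the entries $z_{\pi_1},\dots,z_{\pi_m}$.

\begin{lemma}\label{l:sampling}
If $\widetilde\A\sim\Samp_m(\A)$, then for every fixed $\z\in\R^n$,
\[
\E\big[(\widetilde\A-\A)\z\big]=\mathbf 0\qquad\text{and}\qquad
\E\big\|(\widetilde\A-\A)\z\big\|^2\le\frac{\|\A\|_F^2}{m}\,\|\z\|^2 .
\]
\end{lemma}

\begin{proof}
The vector $\widetilde\A\z$ is the average of $m$ i.i.d.\ vectors with mean
$\sum_{i:q_i>0}\ab_iz_i=\A\z$ and second moment
$\sum_{i:q_i>0}\|\ab_i\|^2z_i^2/q_i\le\|\A\|_F^2\|\z\|^2$.
\end{proof}

Algorithm~\ref{alg} applies this operation to two matrices. One is the
orthogonal projection $\Pb=\X\X^\dagger$ onto the column span of $\X$, with
$\|\Pb\|_F^2=d$; here $q$ is the leverage score distribution. The other is
$\X^\dagger$, with $\|\X^\dagger\|_F^2=\phi$; here $q$ is the inverse score
distribution. All draws are independent, and $\X_B$ denotes the rows of
$\X$ indexed by $B$.

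\begin{algorithm}[ht]
\caption{Residual correction, with $T=\lceil\log_2(nd)\rceil$ and
$m=\lceil3\phi/\epsilon\rceil$}\label{alg}
\begin{algorithmic}[1]
\STATE $\ub_0=\X\X_B^{-1}\y_B$, \ where $B\subseteq[n]$, $|B|=d$, maximizes
$|\det\X_B|$
\STATE $\ub_t=\ub_{t-1}+\widetilde\Pb_t(\y-\ub_{t-1})$ for $t=1,\dots,T$,
\ where $\widetilde\Pb_t\sim\Samp_{2d}(\Pb)$
\STATE \textbf{return} $\wbh=\X^\dagger\ub_T+\widetilde\Q(\y-\ub_T)$,
\ where $\widetilde\Q\sim\Samp_m(\X^\dagger)$
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

Let $S$ consist of $B$ and all the sampled indices. These are chosen
without reference to $\y$, and Algorithm~\ref{alg} reads only $\y_S$. It is
therefore a random experimental design of size $d+2dT+m$. This is
\eqref{eq:size}, and it is $O(d\log n+\phi/\epsilon)$ because $d\le n$.

In Steps 1--3 we fix $\y\in\R^n$ and write $\rb=\y-\Pb\y$ and
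$L^*=\|\rb\|^2$. Let $\Delta_t=\E\|\ub_t-\Pb\y\|^2$. Every $\ub_t$ lies in
the column span of $\X$, so $\Pb\ub_t=\ub_t$ and, by Pythagoras,
\begin{equation}\label{eq:pyth}
\E\|\y-\ub_t\|^2=L^*+\Delta_t .
\end{equation}

\paragraph{Step 1: the start.}
Let $\M=\X\X_B^{-1}$. By Cramer's rule, $M_{ij}\det\X_B$ is the determinant
of $\X_B$ with its $j$th row replaced by $\x_i^\top$. The choice of $B$
thus gives $|M_{ij}|\le1$. Since $\M(\Pb\y)_B=\M\X_B\wols=\Pb\y$, we have
\[
\Delta_0=\|\M\rb_B\|^2\le\|\M\|_F^2\,\|\rb\|^2\le nd\,L^* .
\]

\paragraph{Step 2: halving the error.}
We have $\ub_t-\Pb\y=(\widetilde\Pb_t-\Pb)(\y-\ub_{t-1})$.
Lemma~\ref{l:sampling}, applied conditionally on $\ub_{t-1}$, and
\eqref{eq:pyth} give $\Delta_t\le\frac12(L^*+\Delta_{t-1})$. Hence
\[
\Delta_T\le L^*+2^{-T}\Delta_0\le2L^* .
\]

\paragraph{Step 3: the last correction.}
Likewise $\wbh-\wols=(\widetilde\Q-\X^\dagger)(\y-\ub_T)$.
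Lemma~\ref{l:sampling}, applied conditionally on $\ub_T$, and
\eqref{eq:pyth} give
\begin{equation}\label{eq:fixed}
\E[\wbh]=\wols\qquad\text{and}\qquad
\E\|\wbh-\wols\|^2\le\frac\phi m\cdot3L^*\le\epsilon L^* .
\end{equation}

\paragraph{Step 4: random responses.}
For random $\y$, \eqref{eq:fixed} holds conditionally on $\y$. Thus
$\E[\wbh]=\E[\wols]=\w^*$, and the cross term between $\wbh-\wols$ and
$\wols-\w^*$ has mean zero. As
$L^*=\min_{\w}\|\X\w-\y\|^2\le\|\xib\|^2$, we conclude that
\[
\MSE[\wbh]-\MSE[\wols]=\E\|\wbh-\wols\|^2\le\epsilon\,\E[L^*]
\le\epsilon\,\E\|\xib\|^2 .
\]
This proves Theorem~\ref{t:main}.\hfill$\square$

\medskip
The theorem makes no claim about running time, but the design can be made
efficient. Any $B$ with $|M_{ij}|\le2$ for all $i,j$ will do if $T$ is
increased by two. Such a set is a $2$-approximate barycentric spanner of
the rows and can be found in polynomial time \citep{ak}. Once $\X_B^{-1}$,
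$\X^\dagger$ and the two sampling distributions have been prepared, each
estimate costs $O(kd)$ operations, provided that $\ub_t=\X\w_t$ is stored
through $\w_t\in\R^d$. We do not know whether the sample size of
Theorem~\ref{t:sharp} can be reached at a comparable cost.

\begin{thebibliography}{99}\small

\bibitem[Avron and Boutsidis(2013)]{ab}
H.~Avron and C.~Boutsidis.
Faster subset selection for matrices and applications.
\emph{SIAM J. Matrix Anal. Appl.}, 34(4), 2013.

\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem[Chen and Price(2019)]{cp}
X.~Chen and E.~Price.
Active regression via linear-sample sparsification.
In \emph{COLT}, 2019. arXiv:1711.10051.

\bibitem[Chkifa and Dolbeault(2023)]{cd}
A.~Chkifa and M.~Dolbeault.
Randomized least-squares with minimal oversampling and interpolation in
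general spaces. arXiv:2306.07435, 2023.

\bibitem[Derezi\'nski and Warmuth(2018)]{dw}
M.~Derezi\'nski and M.~K. Warmuth.
Reverse iterative volume sampling for linear regression.
\emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem[Derezi\'nski et~al.(2018)]{dwh18}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Leveraged volume sampling for linear regression.
In \emph{NeurIPS}, 2018.

\bibitem[Derezi\'nski et~al.(2019)]{dcmw}
M.~Derezi\'nski, K.~L. Clarkson, M.~W. Mahoney, and M.~K. Warmuth.
Minimax experimental design: Bridging the gap between statistical and
worst-case approaches to least squares regression.
In \emph{COLT}, PMLR 99:1050--1069, 2019.

\bibitem[Derezi\'nski et~al.(2022)]{dwh22}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Unbiased estimators for random design regression.
\emph{J. Mach. Learn. Res.}, 23(167):1--46, 2022.

\bibitem[Drineas et~al.(2006)]{dkm}
P.~Drineas, R.~Kannan, and M.~W. Mahoney.
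Fast Monte Carlo algorithms for matrices I: Approximating matrix
multiplication. \emph{SIAM J. Comput.}, 36(1), 2006.

\bibitem[Epperly et~al.(2024)]{egw}
E.~N. Epperly, G.~Goldshlager, and R.~J. Webber.
Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

\bibitem[Goreinov et~al.(1997)]{gtz}
S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
A theory of pseudoskeleton approximations.
\emph{Linear Algebra Appl.}, 261, 1997.

\bibitem[Gruhlke et~al.(2024)]{gnt}
R.~Gruhlke, A.~Nouy, and P.~Trunschke.
Optimal sampling for stochastic and natural gradient descent.
arXiv:2402.03113, 2024.

\bibitem[Krieg(2019)]{krieg}
D.~Krieg.
Optimal Monte Carlo methods for $L^2$-approximation.
\emph{Constr. Approx.}, 49, 2019. arXiv:1705.04567.

\bibitem[Wasilkowski and Wo\'zniakowski(2007)]{ww}
G.~W. Wasilkowski and H.~Wo\'zniakowski.
The power of standard information for multivariate approximation in the
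randomized setting. \emph{Math. Comp.}, 76, 2007.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{t:sharp}}\label{a:sharp}

Let $k=d+\lceil\phi/\epsilon\rceil>d$. By Step~4 above, it suffices to draw
$\W$, using only $\X$, so that for every fixed $\y\in\R^n$,
\begin{equation}\label{eq:sharp}
\E[\wbh]=\wols\qquad\text{and}\qquad
\E\|\wbh-\wols\|^2\le\frac{\phi}{k-d}\,L^* .
\end{equation}
Discarding the zero rows of $\X$ preserves $\wols$ and $\phi$ and cannot
increase $L^*$, so assume there are none. Assume also that $n>k$, since
otherwise $\W=\mathbf I$ works. We start with unit weights and change one
weight at a time until $k$ rows are left. Put
\[
h=\frac{k-d}{3(n-d)}\in\Big(0,\frac13\Big),\qquad
c_s=\frac1{1-3h}\Big(\frac1{k-d}-\frac1{s-d}\Big)\quad(k\le s\le n),
\]
so that $c_s\ge0$ and $c_n=1/(k-d)$.

\paragraph{Changing one weight.}
Suppose that $s>k$ rows remain and that they have rank $d$. Absorb the
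square roots of their weights into the pairs $(\x_i,y_i)$. For this
weighted problem, let $\mathbf G=\sum_i\x_i\x_i^\top$, let $\w$ be the
least squares solution, and set
\[
r_i=y_i-\x_i^\top\w,\quad L=\sum_ir_i^2,\quad
l_i=\x_i^\top\mathbf G^{-1}\x_i,\quad
v_i=\|\mathbf G^{-1}\x_i\|^2>0,\quad
\psi=\tr(\mathbf G^{-1}).
\]
Then $\sum_il_i=d$ and $\sum_iv_i=\psi$. Multiply the weight of row $i$ by
$1+\sigma$, where $\sigma\ge-1$ and $1+\sigma l_i>0$. The Gram matrix
becomes $\mathbf G+\sigma\x_i\x_i^\top\succ0$, and the loss at $\w+\z$
becomes $L+\z^\top\mathbf G\z+\sigma(r_i-\x_i^\top\z)^2$. By the
Sherman--Morrison formula, the new values are
\begin{equation}\label{eq:update}
\w'=\w+\theta r_i\mathbf G^{-1}\x_i,\qquad L'=L+\theta r_i^2,\qquad
\psi'=\psi-\theta v_i,\qquad\text{where }\theta=\frac\sigma{1+\sigma l_i}.
\end{equation}

\paragraph{The random move.}
Let $J=\{i:1-l_i\ge h/n\}$. Then $\sum_{i\in J}(1-l_i)\ge s-d-h>0$. Pick
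$i\in J$ with probability $(1-l_i)/(Zv_i)$, where $Z$ is the normalizing
constant, and take
\[
\sigma=-1\ \text{ with probability }\frac{h(1-l_i)}{1+h},\qquad
\sigma=h\ \text{ with probability }\frac{1+hl_i}{1+h}.
\]
This rule does not involve the responses. The first outcome deletes row
$i$. Let $\del$ be its indicator, and let $s'=s-\del$.

\begin{lemma}\label{l:move}
Given the current weights, $\E[\w']=\w$ and
$\E\|\w'-\w\|^2\le c_s\psi L-\E[c_{s'}\psi'L']$.
\end{lemma}

\begin{proof}
If $L=0$, then $\w'=\w$ and $L'=0$, so assume $L>0$. The two values of
$\theta$ are $-1/(1-l_i)$ and $h/(1+hl_i)$. Hence
\[
\E[\theta\mid i]=0,\qquad
\E[\theta^2\mid i]=\frac h{(1-l_i)(1+hl_i)}\le\frac h{1-l_i},
\]
and \eqref{eq:update} gives
\begin{equation}\label{eq:three}
\E[\w']=\w,\qquad \E\|\w'-\w\|^2=\E[\theta^2r_i^2v_i]\le\frac{hL}Z,\qquad
\E[\psi'L']=\psi L-\E[\theta^2r_i^2v_i]\le\psi L .
\end{equation}
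For $i\in J$ let $b_i=(1-l_i)L-r_i^2$. Deleting row $i$ leaves
$L'=b_i/(1-l_i)$ and $\psi'=\psi+v_i/(1-l_i)$. In particular
$0\le b_i\le(1-l_i)L$. Also, since $s-d-1\ge1$,
\[
b:=\sum_{i\in J}b_i\ge(s-d-h-1)L\ge(1-h)(s-d-1)L .
\]
Using $1-l_i\ge b_i/L$ and the Cauchy--Schwarz inequality
$\psi\sum_{i\in J}b_i^2/v_i\ge b^2$, we obtain
\begin{align*}
\E[\psi'L'\del]
&=\frac h{(1+h)Z}\sum_{i\in J}\Big(\frac{\psi\,(1-l_i)\,b_i}{v_i}+b_i\Big)
\ \ge\ \frac h{(1+h)Z}\Big(\frac{b^2}L+b\Big)\\
&\ge\frac{(1-h)^2}{1+h}\,(s-d)(s-d-1)\,\frac{hL}Z .
\end{align*}
Now $(1-h)^2/(1+h)\ge1-3h$ and
$c_s-c_{s-1}=1/\big((1-3h)(s-d)(s-d-1)\big)$. Together with
\eqref{eq:three}, this yields
\[
\E\|\w'-\w\|^2\le(c_s-c_{s-1})\,\E[\psi'L'\del]
=\E\big[(c_s-c_{s'})\psi'L'\big]\le c_s\psi L-\E[c_{s'}\psi'L'].\qedhere
\]
\end{proof}

\paragraph{Summing over the moves.}
Each move deletes a row with probability at least $h^2/(2n)$, so almost
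surely only $k$ rows remain after finitely many moves. Let $\W$ hold the
weights at that time. Let $\w_t$ be the solution after $t$ moves, kept
constant once the process has stopped. By Lemma~\ref{l:move}, $(\w_t)$ is a
martingale with $\w_0=\wols$. Its increments are orthogonal, and the bounds
of the lemma telescope, so
\[
\E\|\w_t-\wols\|^2\le c_n\,\phi L^*=\frac{\phi}{k-d}\,L^*
\qquad\text{for all }t .
\]
A martingale with bounded second moments converges in mean square. The
limit here is $\wbh=(\X^\top\W\X)^{-1}\X^\top\W\y$, which therefore
satisfies both parts of \eqref{eq:sharp}.\hfill$\square$

\end{document}
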